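# Exponents in Multiobjective Location Problems – Solvability and Converse Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the point-objective case of the multiobjective control-approximation problem, in which the objectives $\|x_i-u\|^{n_i}$, $n_i\ge1$, $i=1,\dots,m$, are minimized without restrictions over a real normed space. We determine how solvability of the weighted sum problems, required for all demand points and all positive weights, can depend on the exponents. Only two integers matter: $m$, and the number of exponents greater than one, capped at $m-1$. Solvability is automatic for $m\le2$ and persists when either integer decreases. Every pattern obeying these rules occurs for an equivalent norm on $c_0$. Converse duality for all $m$-tuples is equivalent to solvability with $m-1$ exponents greater than one. It does not follow from solvability of all Fermat-Weber problems, and it does not imply the existence of Chebyshev centers. If the exponents coincide and the weights are rational, the exponents giving solvability can form any subset of $[1,\infty)$, in a suitable, possibly nonseparable, Banach space.

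**Key Words.** Point-objective location, powers of norms, converse duality, existence of solutions, generalized centers, renorming.

## 1. Introduction

Wanka (Ref. 1) developed a duality theory for multiobjective control-approximation problems in which each objective contains its own power of a norm. Its basic special case is the point-objective location problem (cf. Refs. 2, 3), with the objectives

$$f_i(u)=\|x_i-u\|^{n_i},\qquad n_i\ge1,\quad i=1,\dots,m.$$

The strong duality theorem of Ref. 1 starts from a minimizer of a weighted sum $\sum\lambda_if_i$ and produces an efficient dual solution with the same objective vector. Since the space is an arbitrary normed space, the minimizer need not exist, and an efficient dual value need not be a primal value. We ask how these two existence questions depend on the exponents.

The exponents do not change the Pareto-optimal points, so one might expect them to be irrelevant. The known sufficient conditions do not distinguish between them either. General converse duality theorems (Refs. 4, 5) assume that the upper image set is closed, or locate the dual value only in its closure. Veselý (Ref. 6) proved that the existence of all weighted Chebyshev centers of a finite set gives a minimizer for every continuous, monotone, coercive function of the distances. Das and Paul (Ref. 7) extended this theory to restricted centers. Jaffe (Ref. 8) treats minimizers of $p$-th power means under a weak compactness hypothesis that does not involve $p$.

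On the negative side, there are several examples of finite sets without Fermat-Weber points or Chebyshev centers (Refs. 9, 10). Every nonreflexive Banach space can be renormed so as to contain a set of either kind (Refs. 11-13). These results produce unsolvable problems. To compare exponents, one must also keep a prescribed class of other problems solvable for all data. We have not found such a comparison in the literature.

For the unrestricted point-objective problem we give a complete answer. Call an exponent vector solvable in a space if all its positively weighted sums have minimizers, for all demand points. Section 3 shows that solvability depends monotonically on $m$ and on the number of exponents greater than one, capped at $m-1$. Converse duality for all $m$-tuples is equivalent to the strongest of these properties. The main theorem, in Section 5, says that for $m\ge3$ there are no further relations. For example, $c_0$ has an equivalent norm for which

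$$\lambda_1\|x_1-u\|^2+\lambda_2\|x_2-u\|+\lambda_3\|x_3-u\|$$

always has a minimizer, whereas

$$\lambda_1\|x_1-u\|^2+\lambda_2\|x_2-u\|^2+\lambda_3\|x_3-u\|$$

sometimes has none. If the second sum always has a minimizer in some space, then every triple of exponents is solvable there. We also determine the patterns possible in strictly convex spaces.

The examples come from a renorming, given in Section 4, for which all unattained efficient dual values can be described. The same construction shows that converse duality can hold for all data without closedness of the upper image sets. In Section 6 it shows that, for a common exponent and rational weights, the dependence on the exponent is arbitrary.

## 2. Problem Formulation

Let $X$ be a real normed space, $x=(x_1,\dots,x_m)\in X^m$ and $n=(n_1,\dots,n_m)\in[1,\infty)^m$. Demand points may coincide. Inequalities between vectors are meant in every coordinate. We consider

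$$(P)\qquad F(u)=\big(\|x_1-u\|^{n_1},\dots,\|x_m-u\|^{n_m}\big)^T\to\underset{u\in X}{v\text{-}\min}$$

and, for $\lambda>0$, the scalar problem

$$(P_\lambda)\qquad\varphi(\lambda)=\inf_{u\in X}\lambda^TF(u).$$

The solutions of the problems $(P_\lambda)$ are the properly efficient points in the sense of Ref. 1.

The strong duality theorem of Ref. 1 requires a strictly feasible inequality restriction with nonzero constant term. We supply the vacuous restriction $-1\le0$. The dual problem of Ref. 1 then has variables $p^*\in(X^*)^m$, $\delta^*\in\mathbb R^m$ and reads

$$(P^*)\qquad G(p^*,\delta^*)=(g_1,\dots,g_m)^T\to\underset{(p^*,\delta^*)\in\hat B}{v\text{-}\max},$$

where

$$g_i=\begin{cases}n_i\langle p_i^*,x_i\rangle+(1-n_i)\|p_i^*\|^{n_i/(n_i-1)}+\delta_i^*&\text{for }n_i>1,\\ \langle p_i^*,x_i\rangle+\delta_i^*&\text{for }n_i=1,\end{cases}$$

$$\hat B=\Big\{(p^*,\delta^*):\ \|p_i^*\|\le1\text{ for }n_i=1,\ \ \exists\lambda>0:\ \sum_i\lambda_in_ip_i^*=0,\ \lambda^T\delta^*\le0\Big\}.$$

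An efficient dual value is a maximal element of $G(\hat B)$.

**Definition 2.1.** The vector $n$ is *solvable in* $X$ if $(P_\lambda)$ has a solution for all $x\in X^m$ and all $\lambda>0$. *Converse duality* holds for $x$ and $n$ if every efficient dual value belongs to $F(X)$.

**Remark 2.1.** If even one arbitrary linear restriction is admitted, solvability for all data in a Banach space is equivalent to reflexivity, whatever the exponents. Sufficiency follows from weak compactness. For necessity, take $x_i=0$ and the restriction $\langle u^*,u\rangle\ge1$ with $u^*\ne0$. A solution exists only if $u^*$ attains its norm, and James' theorem (Ref. 14) applies. This is why we study the unrestricted case.

The *type* of $n$ is the pair

$$\tau(n)=\big(m,\ \min\{m-1,\ \#\{i:n_i>1\}\}\big).$$

We order pairs coordinatewise and put

$$\Delta=\{(m,h)\in\mathbb Z^2:\ m\ge3,\ 0\le h\le m-1\}.$$

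A set $D\subseteq\Delta$ is an *upper set* if it contains every element of $\Delta$ that lies above one of its elements.

To remove the exponents from the problem, consider the convex set

$$R(x)=\{r\in\mathbb R^m:\ \exists u\in X\text{ with }\|x_i-u\|\le r_i\text{ for all }i\}$$

and its closure $\bar R(x)$. For $\mu>0$, let $M(x,\mu)$ be the nonempty set of minimizers of $\mu^Tr$ on $\bar R(x)$. Then $M(x,\mu)\cap R(x)$ consists of the distance vectors $(\|x_i-u\|)_i$ of the minimizers $u$ of the Fermat-Weber function $\sum\mu_i\|x_i-u\|$.

**Definition 2.2.** Let $0\le h\le m$. The space $X$ has *property* $A(m,h)$ if, for all $x\in X^m$, $\mu>0$, $r\in M(x,\mu)$ and $I\subseteq\{1,\dots,m\}$ with $|I|\le h$, there is

$$r'\in M(x,\mu)\cap R(x)\quad\text{with}\quad r_i'=r_i\ \text{ for }i\in I.$$

The *defect set* $D(X)$ consists of the pairs $(m,h)\in\Delta$ for which $A(m,h)$ fails.

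Since $\mu^Tr'=\mu^Tr$, the properties $A(m,m-1)$ and $A(m,m)$ coincide. Both say that $M(x,\mu)\subseteq R(x)$ for all $x$ and $\mu$.

## 3. Solvability and Converse Duality

We begin with the relations that hold in every space.

**Theorem 3.1.** Let $X$ be a real normed space and $n\in[1,\infty)^m$.

i) The vector $n$ is solvable in $X$ if and only if $\tau(n)\notin D(X)$.

ii) Converse duality holds for $n$ and all $x\in X^m$ if and only if $(m,m-1)\notin D(X)$.

iii) $D(X)$ is an upper set. If $X$ is strictly convex, every minimal element $(m,h)$ of $D(X)$ has $h\le1$.

**Proof.** We make three observations.

First, if the $x_i$ are collinear, then $R(x)$ is closed. Indeed, after a translation they lie in a one-dimensional subspace. By the Hahn-Banach theorem this subspace is the range of a projection of norm one, so $u$ may be restricted to it. Hence $A(m,h)$ always holds for $m\le2$.

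Second, if $r\in\bar R(x)$ has a coordinate $r_i=0$, then $r\in R(x)$, as the choice $u=x_i$ shows.

Third, put $\Phi_\lambda(r)=\sum\lambda_ir_i^{n_i}$. This function attains the minimum $\varphi(\lambda)$ on $\bar R(x)$, and $(P_\lambda)$ is solvable exactly if some minimizer lies in $R(x)$. Let $0<r\in\bar R(x)$ and

$$\mu_i=\lambda_in_ir_i^{n_i-1}.\tag{1}$$

Then $\mu=\nabla\Phi_\lambda(r)$, so $r$ minimizes $\Phi_\lambda$ if and only if $r\in M(x,\mu)$. Moreover, $\Phi_\lambda(r')-\Phi_\lambda(r)\ge\mu^T(r'-r)$, with equality exactly if $r_i'=r_i$ whenever $n_i>1$. For a minimizer $r>0$ we obtain

$$\operatorname*{argmin}_{\bar R(x)}\Phi_\lambda=\{r'\in M(x,\mu):\ r_i'=r_i\text{ whenever }n_i>1\}.\tag{2}$$

i) Assume $A(\tau(n))$, and let $r$ minimize $\Phi_\lambda$. If $r$ has a zero coordinate, then $r\in R(x)$. Otherwise the set (2) meets $R(x)$ by assumption. Thus $n$ is solvable.

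Conversely, let $n$ be solvable, and let $x,\mu,r,I$ be as in the definition of $A(\tau(n))$. We may suppose $r>0$ and, after renumbering the demand points, $n_i>1$ for $i\in I$. Define $\lambda$ by (1). By (2), a solution of $(P_\lambda)$ supplies the required $r'$.

ii) We identify the efficient dual values by the standard separation argument (cf. Refs. 4, 5). We have

$$G(\hat B)=\bigcup_{\lambda>0}\{y\in\mathbb R^m:\ \lambda^Ty\le\varphi(\lambda)\}.\tag{3}$$

To see this, note that $g_i(p^*,0)=\inf_u\{f_i(u)+n_i\langle p_i^*,u\rangle\}$, where for $n_i=1$ the infimum is finite exactly if $\|p_i^*\|\le1$. This gives the inclusion from left to right. For the reverse inclusion, Fenchel's duality theorem for a finite sum of continuous convex functions gives $p^*$ with $\sum\lambda_in_ip_i^*=0$ and $\lambda^TG(p^*,0)=\varphi(\lambda)$. One then takes $\delta^*=y-G(p^*,0)$.

Consider the closed convex set

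$$Q=\operatorname{cl}(F(X)+\mathbb R^m_+)=\{(r_i^{n_i})_i:\ r\in\bar R(x)\}.$$

By (3), every point of $Q\cap G(\hat B)$ is maximal in $G(\hat B)$. If $y\notin Q$, separation gives $\lambda\ge0$ with $\lambda^Ty<\inf_{y'\in Q}\lambda^Ty'$. As $Q\subseteq\mathbb R^m_+$, this inequality survives a small increase of all $\lambda_i$. Thus $y$ is interior to $G(\hat B)$ and is not maximal.

The efficient dual values are therefore the vectors $(r_i^{n_i})_i$ for which $r$ minimizes some $\Phi_\lambda$ on $\bar R(x)$. Such a vector lies in $F(X)$ exactly if $r\in R(x)$. By the second and third observations, converse duality for $x$ means that $M(x,\mu)\subseteq R(x)$ for all $\mu>0$.

iii) Property $A(m,h)$ becomes weaker when $h$ decreases. Also $A(m+1,h)$ implies $A(m,h)$: repeat $x_m$ and $r_m$, and split $\mu_m$ into two halves. Hence $D(X)$ is an upper set.

Let $X$ be strictly convex and have $A(m,1)$. We show that $M(x,\mu)\subseteq R(x)$, and may assume that the $x_i$ are not collinear. If $u\ne u'$ both minimized the Fermat-Weber function, the triangle inequality for $x_i-u$ and $x_i-u'$ would be an equality for every $i$. All $x_i$ would then lie on the line through $u$ and $u'$. So $M(x,\mu)\cap R(x)$ has a single element. By $A(m,1)$, each $r\in M(x,\mu)$ agrees with this element in every coordinate. Thus $A(m,1)$ implies $A(m,m-1)$, which proves the last assertion. □

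In particular, solvability for one common exponent greater than one implies solvability and converse duality for all exponent vectors of the same length.

## 4. Converse Duality without Closedness

Closedness of all the sets $R(x)$ implies $D(X)=\emptyset$. The reverse implication is false. Recall that a Chebyshev center of $x$ is a minimizer of $\max_i\|x_i-u\|$.

**Theorem 4.1.** There is a strictly convex Banach space $X$ isomorphic to $c_0$ such that $D(X)=\emptyset$, although some three points of $X$ have no Chebyshev center. For these points, $F(X)+\mathbb R^3_+$ is not closed, whatever the exponents.

We give the construction in the generality needed later. It uses two familiar renorming devices, locally finite suprema of seminorms and a weighted $\ell_2$ term (cf. Ref. 15). The larger space $Y$ below plays the part that the bidual plays in Ref. 6.

Let $E,H$ be real Hilbert spaces with norms $|\cdot|$, and let $\sigma:E\to H$ be linear with $\|\sigma\|\le1$. Let $(q_t)_{t\in T}$ be a nonempty bounded family in $E^*$, and let $C_t\subseteq E$ be closed convex cones. We assume:

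(H1) There is an involution $t\mapsto-t\ne t$ of $T$ with $q_{-t}=-q_t$ and $C_{-t}=-C_t$.

(H2) The maximum $\nu(e)=\max_tq_t(e)$ exists for every $e\in E$.

(H3) There is $\varepsilon>0$ with $q_t(c)\ge q_{t'}(c)+\varepsilon|c|$ whenever $c\in C_t$ and $t'\ne t$.

Put

$$X=E\times c_0(H),\qquad Y=E\times\ell_\infty(H),\qquad Je=(e,(\sigma e,\sigma e,\dots))\in Y.$$

Thus $Je\in X$ exactly if $\sigma e=0$. For $y=(e,z)\in Y$ and $k\ge2$ define

$$\psi(e)=\sup_t\{q_t(e)+\varepsilon\operatorname{dist}(e,C_t)\},\qquad d_k(y)=\psi(e)-\nu(e)+\max_{l\le k}|z_l-\sigma e|,$$

$$\rho(y)=\frac\varepsilon{12}\Big[\sup_l|z_l|+\Big(|e|^2+\sum_{l\ge1}2^{-l}|z_l|^2\Big)^{1/2}\Big],$$

$$\|y\|_k=\nu(e)+\frac{d_k(y)}k+\frac{\rho(y)-\nu(e)}{k^2},\qquad\|y\|=\sup_{k\ge2}\|y\|_k.\tag{4}$$

The functions $\nu$ and $\psi$ are continuous seminorms. Since $1-k^{-1}-k^{-2}>0$, each $\|\cdot\|_k$ is a positive combination of the seminorms $\nu$, $\psi$, $\max_{l\le k}|z_l-\sigma e|$ and $\rho$. Its coefficients are at most one, and $\|y\|\ge\rho(y)/4$. So $\|\cdot\|$ is equivalent to the product norm of $Y$. We equip $X$ with this norm. If $E$ and $H\ne\{0\}$ are finite-dimensional, then $X$ is isomorphic to $c_0$.

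**Lemma 4.1.** Let $x\in X^m$ and $\mu>0$.

i) For $y=(e,z)\in Y$ and $t\in T$ we have $\|y\|\ge q_t(e)$, with equality if and only if $y\in JC_t$. At each nonzero point of $JC_t$ the norm is Fréchet differentiable, with derivative $(e',z')\mapsto q_t(e')$.

ii) $\bar R(x)=\{r:\ \exists w\in Y\text{ with }\|x_i-w\|\le r_i\text{ for all }i\}$.

iii) If $w\in Y\setminus X$ minimizes $\sum\mu_i\|x_i-w\|$ over $Y$, there are $t_i\in T$ and $c_i\in C_{t_i}$ with

$$x_i-w=Jc_i,\qquad\sigma c_1=\dots=\sigma c_m\ne0,\qquad\sum_i\mu_iq_{t_i}=0.\tag{5}$$

iv) If each set $C_t\cap\ker\sigma$ lies in a line, then $X$ is strictly convex.

**Proof.** i) As $k\to\infty$, $\|y\|_k$ tends to $\nu(e)$, uniformly on bounded sets. Hence $\|y\|\ge\nu(e)\ge q_t(e)$.

If $\|y\|=q_t(e)$, then $\nu(e)=q_t(e)$, and (4) gives $d_k(y)\le(\nu(e)-\rho(y))/k$ for all $k$. The numbers $d_k(y)$ are nonnegative and nondecreasing in $k$, so they all vanish. Thus $e\in C_t$ and $y=Je$.

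Now let $0\ne c\in C_t$. By (H3) and $\operatorname{dist}(c,C_{t'})\le|c|$, we have $\psi(c)=\nu(c)=q_t(c)$, and so $d_k(Jc)=0$. Taking $t'=-t$ in (H3) gives $\nu(c)\ge\varepsilon|c|/2$, whereas $\rho(Jc)\le\varepsilon|c|/4$. For all sufficiently small $y'=(e',z')$ it follows that

$$\nu(c+e')=q_t(c+e'),\qquad\rho(Jc+y')-\nu(c+e')\le-\varepsilon|c|/8,\qquad d_k(Jc+y')\le L\|y'\|,$$

with $L$ independent of $k$. Consequently

$$0\le\|Jc+y'\|-q_t(c+e')\le\sup_k\Big(\frac{L\|y'\|}k-\frac{\varepsilon|c|}{8k^2}\Big)\le\frac{2L^2\|y'\|^2}{\varepsilon|c|}.$$

This proves i).

Put $\mathcal C=\bigcup_tJC_t$. By i) and (H2), we have $\|y\|>\nu(e)$ for $y\notin\mathcal C$. The uniform convergence above then shows that near such a point

$$\|\cdot\|=\max_{2\le k\le k_0}\|\cdot\|_k\quad\text{for some }k_0.\tag{6}$$

ii) For $r\in\bar R(x)$, take a sequence $u^{(j)}\in X$ with $\limsup_j\|x_i-u^{(j)}\|\le r_i$ for all $i$. It is bounded, so a subsequence converges weakly in every component to some $w\in Y$. The norm (4) is a supremum of continuous convex functions, each depending on finitely many components. Therefore $\|x_i-w\|\le r_i$.

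Conversely, let $w\in Y$, and obtain $w^{(j)}\in X$ by replacing the entries of its sequence part beyond place $j$ by zero. For $k\le j$ we have $d_k(x_i-w^{(j)})=d_k(x_i-w)$. For $k>j$ we have $d_k(x_i-w^{(j)})/k=O(1/j)$. Since the sequence part of $x_i$ tends to zero, also $\limsup_j\rho(x_i-w^{(j)})\le\rho(x_i-w)$. Hence $\limsup_j\|x_i-w^{(j)}\|\le\|x_i-w\|$.

iii) Write $w=(e,z)$, $x_i=(e^i,z^i)$ and $y_i=x_i-w\ne0$. Choose $k_0$ so that (6) holds near every $y_i\notin\mathcal C$. Since $z\notin c_0(H)$, there is $l>k_0$ with $|z_l|>|z_l^i|$ for all $i$. Let $y'\in X$ have the entry $z_l$ at place $l$ and all other components zero. We replace $w$ by $w-\theta y'$ with small $\theta>0$, so that $y_i$ becomes $y_i+\theta y'$.

If $y_i\in\mathcal C$, its norm changes by $o(\theta)$, according to i). If $y_i\notin\mathcal C$, we use

$$\frac d{d\theta}\Big|_{\theta=0}|z_l^i-z_l+\theta z_l|^2=2\langle z_l^i-z_l,z_l\rangle<0.$$

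The supremum term of $\rho$ does not increase, and its square root term has a negative derivative. The functions $\nu$ and $d_k$, $k\le k_0$, do not change. By (6), $\|y_i\|$ decreases by at least a positive multiple of $\theta$.

Minimality therefore forces $y_i\in\mathcal C$ for all $i$, say $y_i=Jc_i$ with $c_i\in C_{t_i}$. Then $\sigma c_i=-\lim_lz_l$, which is independent of $i$ and nonzero. By i), the objective is differentiable at $w$. The vanishing of its derivative is the last equation in (5).

iv) Let $y=(e,z)$ and $y'=(e',z')$ be unit vectors of $X$ whose midpoint has norm one. If the midpoint is outside $\mathcal C$, then (6) gives $\|y+y'\|_k=\|y\|_k+\|y'\|_k$ for some $k$. Equality then holds in the triangle inequality for the square root term of $\rho$. This term is an inner product norm, so $y'$ is a positive multiple of $y$, and $y'=y$.

If the midpoint lies in $JC_t$, then $q_t(e)=q_t(e')=1$. By i), $y=Je$ and $y'=Je'$ with $e,e'\in C_t\cap\ker\sigma$. Again $y=y'$. □

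**Proof of Theorem 4.1.** Take $E=\mathbb R^2$, $H=\mathbb R$, $T=\{1,-1\}$, $\varepsilon=1$ and

$$\sigma(v,s)=s,\qquad q_{\pm1}(v,s)=\pm v,\qquad C_{\pm1}=\{(v,s):|s|\le\pm v\}.$$

Conditions (H1)-(H3) hold, and $X$ is strictly convex by Lemma 4.1 iv).

By Lemma 4.1 ii), each $r\in M(x,\mu)$ is the distance vector of a minimizer $w\in Y$. If $w\notin X$, then (5) gives $x_i-w=J(v_i,s)$ with $r_i=|v_i|$ and a common $s$. The point $u=w+J(0,s)$ satisfies $x_i-u=J(v_i,0)$. It therefore lies in $X$ and has the same distances. Hence $D(X)=\emptyset$.

Now put $y=((0,2),0)\in X$ and $w=J(0,1)$. Since $\nu(0,s)=0$ and $\psi(0,s)=|s|/\sqrt2$, formula (4) gives

$$1<\|y-w\|=1+\frac{\sqrt2}4+\frac{1+\sqrt2}{48}<1+\frac{\sqrt2}2+\frac1{24}=\|y\|.$$

Let $\theta=1/\|y-w\|$, $x_1=J(1,0)$, $x_2=-x_1$ and $x_3=\theta y$. The point $\theta w$ has distance one from all three points, so $(1,1,1)\in\bar R(x)$. By strict convexity, the only point of $X$ within distance one of both $x_1$ and $x_2$ is $0$. But $\|x_3\|>1$. Thus $(1,1,1)\notin R(x)$, and both remaining assertions follow. □

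## 5. Realization of All Defect Sets

Our main result is that Theorem 3.1 iii) lists all restrictions on a defect set.

**Theorem 5.1.** For every upper set $D\subseteq\Delta$ there is a Banach space $X$ isomorphic to $c_0$ with $D(X)=D$. The space can be chosen strictly convex if and only if every minimal element $(m,h)$ of $D$ has $h\le1$.

We assemble the data of Section 4 from blocks. A *block* consists of an integer $N\ge3$, weights $\omega\in[1,3/2]^N$, distances $\beta\in[1,2]^N$ and a possibly empty convex polytope

$$K\subseteq V\cap[-\tfrac1{16},\tfrac1{16}]^N,\qquad\text{where }V=\{v\in\mathbb R^N:\omega^Tv=0\}.$$

To a block we attach the Euclidean space $V\times\mathbb R^N\times\mathbb R$ and the functionals $q_j(v,b,s)=v_j$, $j=1,\dots,N$. Up to a factor, the only linear relation between them is $\sum\omega_jq_j=0$.

Let $b^j$ be the $j$-th unit vector of $\mathbb R^N$. Define $v^j\in V$ by

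$$v_j^j=\beta_j,\qquad v_i^j=-\frac{\beta_j\omega_j}{\sum_{l\ne j}\omega_l}\quad(i\ne j).$$

Let $C_j$ be the convex cone generated by the vectors

$$(v^j,b^j,1)\qquad\text{and}\qquad(v^j+\kappa,b^j,0),\quad\kappa\in K.\tag{7}$$

It is finitely generated, hence closed. Since $|v_i^j|\le3\beta_j/4$ for $i\ne j$, every vector $c$ in (7) satisfies

$$q_j(c)-|q_i(c)|\ge\tfrac18\quad(i\ne j),\qquad|c|\le3\sqrt N.\tag{8}$$

Now let $\Gamma$ be a nonempty family of blocks whose sizes $N$ are at most $N_0$. Let $E$ be the Hilbert sum of their spaces, let $H=\ell_2(\Gamma)$, and let $\sigma$ collect the last coordinates $s$. As pairs $(q_t,C_t)$ we take $(q_j,C_j)$ and $(-q_j,-C_j)$ from all blocks, each functional being zero on the other summands.

Condition (H1) holds by construction. Condition (H2) holds because the numbers $q_t(e)$ are square summable. By (8), (H3) holds for the generators with $\varepsilon=1/(24\sqrt{N_0})$, and it extends to the cones by the triangle inequality. We denote the resulting space by $X_\Gamma$. By Lemma 4.1 iv), it is strictly convex if every $K$ has at most one point.

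**Lemma 5.1.** The following statements hold in $X_\Gamma$.

i) For each block, the distinct points $a_j=J(v^j,b^j,0)$, $j=1,\dots,N$, satisfy

$$\beta\in M(a,\omega),\qquad M(a,\omega)\cap R(a)\subseteq\beta+K.$$

ii) Let $x\in X_\Gamma^m$, $\mu>0$ and $r\in M(x,\mu)\setminus R(x)$. Then there are a block, numbers $s,\theta>0$ and a surjection $\pi:\{1,\dots,m\}\to\{1,\dots,N\}$ such that

$$\sum_{i:\,\pi(i)=j}\mu_i=\theta\omega_j\qquad(j=1,\dots,N),\tag{9}$$

$$(r_i+s\kappa_{\pi(i)})_i\in M(x,\mu)\cap R(x)\qquad\text{for all }\kappa\in K.\tag{10}$$

If $K$ is empty, then $r_i=s\beta_{\pi(i)}$ for all $i$.

**Proof.** i) For $y=(e,z)\in Y$, Lemma 4.1 i) gives

$$\sum_j\omega_j\|a_j-y\|\ge\sum_j\omega_j(\beta_j-q_j(e))=\omega^T\beta.$$

The point $y=-J(0,0,1)$ has distance vector $\beta$. Hence $\beta\in M(a,\omega)$ by Lemma 4.1 ii).

If equality holds for $u\in X_\Gamma$, then $a_j-u\in JC_j$ for all $j$. Thus $u=J(v,b,0)$, with $(v,b,0)$ in the space of the given block, and

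$$(v^j-v,\ b^j-b,\ 0)\in C_j\qquad(j=1,\dots,N).$$

By (7), $b$ is a multiple of every $b^j$, so $b=0$. A second use of (7) gives $-v\in K$. The distance vector of $u$ is $\beta-v\in\beta+K$.

ii) By Lemma 4.1 ii), $r$ is the distance vector of a minimizer $w\in Y\setminus X_\Gamma$, so (5) applies. Because the vectors $\sigma c_i$ are equal and nonzero, all $t_i$ come from one block and have one sign. Replacing $(x,w)$ by $(-x,-w)$ if necessary, we may write $(q_{t_i},C_{t_i})=(q_{\pi(i)},C_{\pi(i)})$.

The last equation of (5) now gives (9). In particular, $\pi$ is surjective. By (7), there is a common $s>0$ with

$$c_i=s\,(v^{\pi(i)},b^{\pi(i)},1)+c_i',\qquad c_i'\in C_{\pi(i)}\cap\ker\sigma.$$

If $K$ is empty, then $c_i'=0$ and $r_i=s\beta_{\pi(i)}$. For $\kappa\in K$ put $u=w-sJ(\kappa,0,-1)$. Then

$$x_i-u=J\big(s\,(v^{\pi(i)}+\kappa,b^{\pi(i)},0)+c_i'\big)\in X_\Gamma\cap JC_{\pi(i)}.$$

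So $u\in X_\Gamma$ and $\|x_i-u\|=r_i+s\kappa_{\pi(i)}$. By (9), the weighted sum of distances has changed by $s\theta\,\omega^T\kappa=0$. This proves (10). □

**Proof of Theorem 5.1.** Theorem 4.1 covers $D=\emptyset$. Otherwise $D$ has finitely many minimal elements, since they form an antichain of pairs of nonnegative integers. For each minimal element $(N,h_0)$ we take one block of size $N$, with $\omega=\beta=(1,\dots,1)$ and the following polytope $K$.

If $h_0=0$, let $K=\emptyset$. If $h_0\ge1$, put $\ell(v)=\sum_{j\le h_0}jv_j$. For every $I'\subseteq\{1,\dots,N\}$ with $|I'|=h_0-1$, choose distinct $j_1,j_2\notin I'$ with $j_1\le h_0$. This is possible because $h_0\le N-1$. The number $\ell(b^{j_1}-b^{j_2})$ is a nonzero integer, so

$$\kappa^{I'}=\frac{b^{j_1}-b^{j_2}}{16\,\ell(b^{j_1}-b^{j_2})}$$

lies in $V\cap[-\frac1{16},\frac1{16}]^N$ and vanishes on $I'$. Let $K$ be the convex hull of these vectors. Since $\ell=1/16$ on $K$, no element of $K$ vanishes on $\{1,\dots,h_0\}$.

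The resulting space $X=X_\Gamma$ is isomorphic to $c_0$. Lemma 5.1 i), with $r=\beta$ and $I=\{1,\dots,h_0\}$, shows that $A(N,h_0)$ fails. Since $D(X)$ is an upper set, $D\subseteq D(X)$.

Conversely, let $(m,h)\in\Delta\setminus D$, and let $x,\mu,r,I$ be as in Definition 2.2. If $r\in R(x)$, take $r'=r$. Otherwise Lemma 5.1 ii) selects a block, belonging to a minimal element $(N,h_0)$ with $N\le m$. As $(m,h)\notin D$, we have $h<h_0$. Hence $\pi(I)$ lies in a set $I'$ with $h_0-1$ elements. Formula (10) with $\kappa=\kappa^{I'}$ gives the required $r'$. Thus $D(X)=D$.

If all $h_0$ are at most one, each $K$ has at most one point, and $X$ is strictly convex. The necessity of this condition was proved in Theorem 3.1 iii). □

Applying the theorem to the upper set generated by one type decides every implication between two exponent vectors.

**Corollary 5.1.** Let $n'$ have at least three coordinates. Solvability of $n$ implies solvability of $n'$ in every real Banach space if and only if $\tau(n')\le\tau(n)$.

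**Remark 5.1.** The upper set generated by $(3,2)$ gives the example of the introduction. The one generated by $(3,1)$ gives a strictly convex space in which every weighted Fermat-Weber problem is solvable, while converse duality fails for some three demand points. For $m\ge2$, the one generated by $(m+1,0)$ gives a strictly convex space with converse duality for all $m$-tuples, in which a Fermat-Weber problem with $m+1$ points has no solution.

## 6. Rational Weights

Theorem 3.1 passes from one exponent to another by changing the weights according to (1). If the weights must be equal, or merely rational, no relation between different common exponents remains.

**Theorem 6.1.** For every set $S\subseteq[1,\infty)$ there is a strictly convex Banach space $X$ with the following properties.

i) For $p\in S$, the function $\sum_{i=1}^m\lambda_i\|x_i-u\|^p$ has a minimizer in $X$ for all $m$, all $x\in X^m$ and all positive rational $\lambda_i$.

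ii) For $p\in[1,\infty)\setminus S$, there are three distinct points $a_j\in X$ for which $\sum_{j=1}^3\|a_j-u\|^p$ has no minimizer in $X$.

The space is separable if $[1,\infty)\setminus S$ is countable, and isomorphic to $c_0$ if this set is finite.

**Proof.** Theorem 4.1 covers $S=[1,\infty)$. Otherwise choose $\xi\in(0,1)$ outside the countable set of quotients $\log\zeta'/\log\zeta$ with positive rationals $\zeta'$ and $\zeta\ne1$. For each $\gamma\in[1,\infty)\setminus S$ take the block

$$N=3,\qquad K=\emptyset,\qquad\beta=(1,\eta,\eta^\xi),\qquad\omega_j=\beta_j^{\gamma-1},\qquad\text{where }\eta=(3/2)^{1/\gamma}.$$

The resulting space $X=X_\Gamma$ is strictly convex. Its construction also gives the last assertion of the theorem.

Consider the points $a_j$ of the block $\gamma$, with the common exponent $\gamma$ and unit weights. For $r=\beta$, formula (1) gives $\mu=\gamma\omega$. By Lemma 5.1 i) and (2), all minimizers of $\sum r_j^\gamma$ on $\bar R(a)$ lie in $M(a,\omega)$. This set misses $R(a)$ because $K$ is empty. So ii) holds.

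Now let $p\in S$ and let $\lambda>0$ be rational. Suppose that a minimizer $r$ of $\sum\lambda_ir_i^p$ on $\bar R(x)$ is not in $R(x)$. Then $r>0$ and $r\in M(x,\mu)$ with $\mu_i=p\lambda_ir_i^{p-1}$. Lemma 5.1 ii) gives a block $\gamma$ with $r_i=s\beta_{\pi(i)}$. In terms of the positive rationals $\Lambda_j=\sum_{\pi(i)=j}\lambda_i$, equation (9) reads

$$p\,s^{p-1}\Lambda_j\beta_j^{p-1}=\theta\beta_j^{\gamma-1},\qquad j=1,2,3.$$

Hence $\beta_j^{\gamma-p}=\Lambda_j/\Lambda_1$. Both $\zeta=\eta^{\gamma-p}$ and $\zeta^\xi$ are therefore rational. Since $\gamma\ne p$, we have $\zeta\ne1$, contrary to the choice of $\xi$. □

**Remark 6.1.** In particular, $c_0$ has an equivalent strictly convex norm for which every finite set has a $p$-th power mean for each $p\in[1,\infty)\setminus\{2\}$, while some three points have no least squares mean. Separability cannot be required for every $S$, because there are only continuum many separable Banach spaces up to isometry.
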